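# On Which Levels of Granularity Is a Description of Relative Directions Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oriented Point Algebra $\mathcal{OPRA}_m$ has an adjustable granularity $m$, and one set of arithmetic rules yields its composition table for every $m$. We consider constraint networks that are likewise written for all $m$ at once, using linear inequalities and parity conditions on sector numbers, and we ask for which $m$ they are consistent. For three oriented points this set of granularities is eventually periodic. For four it need not be. In general it is undecidable whether a consistent granularity exists, and there is a single such network whose consistency is NP-hard when $m$ is given in binary.

Periodicity and decidability return if parity is not used. They also return if parity is combined only with the relations of a fixed calculus $\mathcal{OPRA}_d$, where $d$ is even and $m$ is a multiple of $d$. On sufficiently divisible granularities, we obtain a decidability dichotomy for all finite vocabularies of such sector conditions added to $\mathcal{OPRA}_2$.

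**Keywords:** Qualitative Spatial Reasoning, Granularity, Decidability

## 1 Introduction

A qualitative calculus replaces a continuum of configurations by finitely many relations, and its designer has to decide how many. In the Oriented Point Algebra $\mathcal{OPRA}_m$ [1] this decision is a parameter: each oriented point divides its surroundings into $4m$ numbered sectors.

Mossakowski and Moratz [2] showed that all these calculi can be treated together. One short algorithm, based on sums, comparisons and parities of sector numbers, computes every composition table. They also write networks for all granularities at once. Their proof that composition is weak uses

$$A\;{}_m\angle_0^0\;B,\qquad B\;{}_m\angle_1^{2m}\;C,\qquad A\;{}_m\angle_{4m-1}^{4m-1}\;C .$$

We call such a description a *scheme*, and the set of granularities at which it is consistent its *spectrum*. Which sets are spectra? Can a reasoner decide whether some granularity fits a given scheme?

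For fixed $m$, algebraic closure does not decide consistency [3], and consistency is NP-hard [4] and complete for the existential theory of the reals [5]. In particular, it is decidable. Algebraic laws of the tables have been tested for $m\le 8$ [6], and direction calculi have been compared by homomorphisms [7]. To our knowledge, $m$ has not been treated as an unknown of the consistency problem.

We show that this makes the problem undecidable. The cause is the combination of two notions: "in some linear sector" and "a fixed number of sectors away from a given direction". Each is harmless alone, and both occur in the algorithm of [2].

Several of our tools are classical. Arithmetic by incidences goes back to von Staudt and underlies Mnëv's universality theorem [8]. Richardson [9] transferred Diophantine undecidability to inequalities involving trigonometric functions. Roots of unity on algebraic sets are governed by the theorems of Mann [10] and Laurent [11], and Zilber [12] studied the real field with the group of *all* roots of unity. Our question concerns the finite groups of $2m$-th roots of unity, uniformly in $m$, and the answer depends on whether the first root can be named.

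Section 2 introduces schemes, compares three and four oriented points, determines the spectra in the two periodic cases, and then realizes bounded Diophantine sets by spectra. Section 3 applies this to the choice of a granularity and classifies vocabularies.

## 2 Granularity spectra in the oriented point algebra

### 2.1 O-point relations and schemes

An *o-point* $A$ has a position $\mathbf p_A\in\mathbb R^2$ and an orientation $\phi_A$. Its *carrier* is the line through $\mathbf p_A$ in that direction. Throughout, $\theta=\pi/m$. For an index $0\le i<4m$, sector $i$ is

$$[i]_m=\begin{cases}\{i\theta/2\}& i\text{ even (a linear sector)},\\[2pt] \big((i-1)\theta/2,\ (i+1)\theta/2\big)& i\text{ odd (a planar sector)}.\end{cases}$$

We say that $A$ *sees* $B$ in sector $i$ if $\mathbf p_A\ne\mathbf p_B$ and the direction from $\mathbf p_A$ to $\mathbf p_B$, measured from $\phi_A$, lies in $[i]_m$ modulo $2\pi$. There are two kinds of base relations:

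- $A\;{}_m\angle_i^j\;B$ holds if $A$ sees $B$ in sector $i$ and $B$ sees $A$ in sector $j$.
- $A\;{}_m\angle i\;B$ holds if $\mathbf p_A=\mathbf p_B$ and $\phi_B-\phi_A\in[i]_m$.

For $i<2m$ we abbreviate $A\;{}_m\angle_i^{i+2m}\;B$ by $A\to_iB$. If $i$ is even, this forces $\phi_A=\phi_B$. A *scenario* assigns a base relation to each pair of variables.

An *interval condition* on an index $i$ is an inequality $ai\le bm+c$ with integer constants $a,b,c$. The *parity condition* is "$i$ is even". A *label* consists of two Boolean combinations of such conditions. One selects relations ${}_m\angle_i^j$ by conditions on $i$ and on $j$, and the other selects relations ${}_m\angle i$.

A *scheme* $\Theta$ is a finite constraint network with such labels. For each $m$ it gives an ordinary $\mathcal{OPRA}_m$ network $\Theta_m$, and

$$\operatorname{Spec}(\Theta)=\{m\ge1:\Theta_m\text{ is consistent}\}.$$

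A set of positive integers is *effectively eventually periodic* if we can compute, from the data defining it, a period, a threshold beyond which the period is valid, and membership. Emptiness of such a set is decidable. We write $d\mathbb N_+$ for the positive multiples of $d$.

Directions are elements of the unit circle $\mathbb T\subset\mathbb C$. Let $e(\alpha)$ be the direction with angle $\alpha$, let $\mu_N$ be the group of $N$-th roots of unity, and put $\zeta_m=e(\theta)$. The linear directions are exactly the elements of $\mu_{2m}$.

*Semialgebraic* means definable without parameters in the ordered field of reals, so algebraic constants are allowed. We use effective quantifier elimination and cylindrical decomposition [13]. They imply that "$m\in\operatorname{Spec}(\Theta)$" is decidable, given $m$ and $\Theta$.

### 2.2 Three and four o-points

Encode a base relation by its kind and its indices. Let $\mathrm{Tab}_n$ be the set of tuples consisting of a granularity $m$ and a consistent $\mathcal{OPRA}_m$ scenario on $n$ variables. Thus $\mathrm{Tab}_3$ collects all composition tables.

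**Proposition 1.** *$\mathrm{Tab}_3$ is first-order definable in $(\mathbb N,+)$. Every scheme with at most three variables has an effectively eventually periodic spectrum.*

*Proof.* By [2, Theorem 4], Algorithm 1 of that paper tests membership in $\mathrm{Tab}_3$. It uses sums, comparisons, parities, quantifiers over indices, and reduction modulo $4m$. The reduction is applied only to numbers bounded by a constant multiple of $m$, so it is a finite case distinction. This proves definability.

Labels are definable too, and hence so are the spectra in question. Subsets of $\mathbb N$ definable in $(\mathbb N,+)$ are effectively eventually periodic [14]. $\Box$

No rules of this kind exist for four o-points.

**Proposition 2.**

1. *Some scheme with four variables has a spectrum that is not eventually periodic.*
2. *Multiplication is first-order definable in $(\mathbb N,+,\mathrm{Tab}_4)$. The theory of this structure is therefore undecidable.*

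*Proof.* (1) Require $A\to_0B$ and $B\to_mC$, together with the following:

- $A$ sees $C$ in an even sector $i$ with $2i=m$;
- $C$ sees $D$ in sector $0$;
- $B$ sees $D$ in sector $m/2+1$;
- $A$ sees $D$ in an even sector.

The first item forces $4\mid m$. For such $m$, the constraints other than the last say that, up to a direct similarity, $A,B,C$ have orientation $0$ and

$$\mathbf p_A=(0,0),\quad \mathbf p_B=(1,0),\quad \mathbf p_C=(1,1),\quad \mathbf p_D=(1+\cot\beta,\,1),$$

where $\pi/4<\beta<\pi/4+\theta$.

The angle $\alpha$ at which $A$ sees $D$ satisfies $\cot\alpha=1+\cot\beta$. It increases with $\beta$. At $\beta=\pi/4$ it has value $\alpha_0=\arctan\frac12$ and derivative $\frac25$. So the last constraint can be met exactly when the fractional part of $-m\alpha_0/\pi$ is below a bound $\frac25+O(1/m)$.

The number $\alpha_0/\pi$ is irrational, because $e(2\alpha_0)=(3+4\sqrt{-1})/5$ is not an algebraic integer. By Weyl's equidistribution theorem, the spectrum has relative density $2/5$ among the multiples of $4q$, for every $q\ge1$. Hence no $q$ is an eventual period.

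(2) For $x,y\ge2$ and $z\ge1$, consider the scenario

$$D\to_0A,\quad B\to_mC,\quad D\to_2B,\quad D\to_{2x}C,\quad A\to_{2y}B,\quad A\to_{2z-1}C .$$

Let $m$ be even and large. The first five constraints are solvable and determine the configuration up to a direct similarity. All orientations are $0$, and

$$\mathbf p_D=(0,0),\quad \mathbf p_B=(1,\tan\theta),\quad \mathbf p_C=(1,\tan x\theta),\quad \mathbf p_A=\Big(1-\frac{\tan\theta}{\tan y\theta},\,0\Big).$$

Therefore $A$ sees $C$ at the angle

$$\arctan\frac{\tan x\theta\,\tan y\theta}{\tan\theta}=xy\,\theta-\tfrac13xy(x^2-1)(y^2-1)\theta^3+O(\theta^5).$$

For large $m$ this lies in sector $2xy-1$. So $z=xy$ holds if and only if the scenario is consistent for all sufficiently large even $m$, which is a first-order condition. Products with a factor $0$ or $1$ are trivially definable. $\Box$

### 2.3 Coordinates from o-point constraints

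To construct spectra we need coordinates. We obtain them from five relations:

- $\mathit{same}(A,B)$: the positions agree.
- $\mathit{ahead}(A,B)$: $A$ sees $B$ in sector $0$.
- $\mathit{on}(A,B)$: $\mathbf p_B$ lies on the carrier of $A$.
- $\mathit{line}(A,B)$: the carriers agree.
- $\mathit{perp}(A,B)$: the positions agree and $\phi_B=\phi_A+\pi/2$.

The first four are labels that only test whether an index is $0$ or $2m$. For even $m$, the relation $\mathit{perp}$ is ${}_m\angle m$.

For every $m\ge3$, $\mathit{perp}(A,B)$ can also be expressed with auxiliary variables $P,Q,R,R'$:

- $P\to_0A$ and $A\to_0Q$;
- $P$ sees $R,R'$ in sectors $2,\ 4m-2$, and $Q$ sees them in sectors $2m-2,\ 2m+2$;
- $\mathit{same}(A,B)$, $\mathit{ahead}(B,R)$ and $\mathit{on}(B,R')$.

Indeed, the first two lines describe a rhombus whose diagonal $PQ$ lies on the carrier of $A$, with $R$ to the left. It exists because $\theta<\pi/2$. The last line puts $A$ and $B$ at its centre and makes $B$ point at $R$.

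The following is von Staudt's construction in this setting.

**Proposition 3.** *From a semialgebraic set $S\subseteq\mathbb T^k$ one can compute a network over these five relations, with distinguished variables $O,Z_1,\dots,Z_k$, that has the following property. In every solution the distinguished variables have the same position, and the tuples $\big(e(\phi_{Z_r}-\phi_O)\big)_{r\le k}$ occurring in solutions are exactly the elements of $S$.*

*Proof.* We use some variables as points, ignoring their orientation, and others as lines. Incidence is $\mathit{on}$. Lines $A,B$ are perpendicular if and only if there are $A',B'$ with $\mathit{line}(A,A')$, $\mathit{line}(B,B')$ and $\mathit{perp}(A',B')$. Lines are parallel or equal if and only if they have a common perpendicular.

Require $\mathit{ahead}(O,U)$, $\mathit{perp}(O,O')$ and $\mathit{ahead}(O',V)$. Complete $O,U,V$ to a rectangle and require its diagonals to be perpendicular. Up to a direct similarity, we now have $O=(0,0)$, $U=(1,0)$, $V=(0,1)$ and $\phi_O=0$.

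Represent a real number $x$ by the point $(x,0)$. A parallel to $UV$ transfers $(y,0)$ to $(0,y)$, and parallels to the axes give the point $(x,y)$. For all real $x,y,z$:

- $x+y=z$ if and only if $(x,y)$ and $(z,0)$ lie on a common parallel to $UV$;
- $xy=z$ if and only if $(0,0)$, $(1,x)$ and $(y,z)$ lie on a common line.

Every semialgebraic set is a projection of the solution set of a system of such equations and equations $x=1$. To see this, eliminate quantifiers and negations, replace $f>0$ by $fu^2=1$, and express conjunctions by sums of squares and disjunctions by products.

We can therefore constrain points $W_1,\dots,W_k$ to range exactly over $S$. Finally, add $\mathit{same}(O,Z_r)$ and $\mathit{ahead}(Z_r,W_r)$ for each $r$. $\Box$

### 2.4 Schemes with periodic spectra

We first do without parity.

**Theorem 4.** *A scheme without parity conditions has an effectively eventually periodic spectrum. Every eventually periodic set of positive integers arises in this way.*

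*Proof.* A condition $ai\le bm+c$ with $a=0$ is eventually constant, and one with $a<0$ is the negation of one with $a>0$. For $a>0$ it says $i\le I$, where $I=\lfloor(bm+c)/a\rfloor$. If $\alpha\in[0,2\pi)$ is the angle in question, this means $\alpha\le I\theta/2$ for even $I$, and $\alpha<(I+1)\theta/2$ for odd $I$.

Fix the residue of $m$ modulo a common multiple of the nonzero numbers $2a$. Then $I-bm/a$ and the parity of $I$ are constant. So every remaining condition compares an angle with a threshold $q\pi+r\theta$, where $q,r$ are fixed rationals. Let $K$ be a common denominator of the numbers $r$.

Now treat $\theta$ as a real variable in an interval $(0,\theta_0)$ on which no nonconstant threshold equals $0$ or $2\pi$. Since

$$e(q\pi+r\theta)=e(q\pi)\,e(\theta/K)^{rK},$$

solvability of the constraints is a semialgebraic condition on $e(\theta/K)$. A semialgebraic subset of $\mathbb T$ is a computable finite union of points and arcs. Hence solvability is constant for all $\theta$ below a computable positive bound.

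Conversely, for $0\le r<\Delta$, an index $i$ with $\Delta i=m-r$ exists exactly when $m\equiv r\pmod\Delta$. By combining these conditions with comparisons of $m$ with constants, a single label yields any eventually periodic set. $\Box$

Next we keep parity and restrict the interval conditions. This case depends on the arithmetic of roots of unity.

A *torsion point* of $\mathbb T^n$ is a tuple of roots of unity. A *torsion coset* is a translate of a closed connected subgroup by a torsion point. A torsion coset of dimension $n$ has a monomial parametrization by $\mathbb T^n$ under which torsion points correspond. A *character* is a monomial $s_1^{a_1}\cdots s_n^{a_n}$ with integer exponents. The common kernel of finitely many characters is a computable finite disjoint union of torsion cosets.

We use Mann's theorem [10] in the following form. Suppose that $a_1\xi_1+\dots+a_h\xi_h=0$, with nonzero rationals $a_r$ and roots of unity $\xi_r$, and that no nonempty proper subsum vanishes. Then $(\xi_r/\xi_{r'})^{h!}=1$ for all $r,r'$. The next statement is a standard consequence.

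**Proposition 5.** *For a nowhere dense semialgebraic set $B\subseteq\mathbb T^n$, one can compute finitely many nontrivial characters whose kernels cover the torsion points of $B$.*

*Proof.* The set $B$ lies in the zero set of a rational polynomial in the real and imaginary parts that does not vanish on all of $\mathbb T^n$. Using $\bar s_r=s_r^{-1}$, we rewrite it as a nonzero Laurent polynomial over $\mathbb Q(\sqrt{-1})$. Multiplying by the polynomial with conjugate coefficients makes the coefficients rational.

At a torsion point of $B$, the terms of this polynomial sum to zero. A minimal vanishing subsum has at least two terms. By Mann's theorem, a bounded power of the quotient of their monomials equals $1$ at that point. $\Box$

**Proposition 6.** *Let $S\subseteq\mathbb T^k\times\mathbb T^l$ be semialgebraic. The set of $N\ge1$ such that*

$$\exists (z,w)\in S:\quad z\in\mu_N^k\ \text{ and }\ w_j\notin\mu_N\text{ for all }j \tag{1}$$

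*is effectively eventually periodic.*

*Proof.* We may always split $S$ into finitely many semialgebraic pieces and treat them separately.

*Step 1: making $w$ a function of $z$.* Assume that $S$ is a cell of a cylindrical algebraic decomposition in which the coordinates of $z$ come first. Such cells are built from polynomial roots of constant multiplicity, which are analytic functions. Hence every nonempty fibre $S_z$ is a connected analytic manifold.

On $S_z$, each coordinate $w_j$ is either constant or has nowhere dense level sets. Let $B$ be the projection of $S$ to $\mathbb T^k$. After splitting $B$, the set $J$ of constant coordinates does not depend on $z\in B$. Their values are semialgebraic functions $f_j(z)$. The other coordinates can simultaneously avoid the finite set $\mu_N$. So (1) is equivalent to

$$\exists z\in B\cap\mu_N^k:\quad f_j(z)\notin\mu_N\text{ for all }j\in J. \tag{2}$$

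*Step 2: reduction to an open part of a coset.* We prove the claim for (2) by induction on the dimension $n$ of a torsion coset $H$ containing $B$. Initially $H=\mathbb T^k$. Let $s\in\mathbb T^n$ be the parameter on $H$.

By Proposition 5, the torsion points of a piece that is nowhere dense in $H$ lie in finitely many torsion cosets of smaller dimension. For $n=0$ such a piece is empty. These pieces are covered by induction, and we may discard them.

The graph of each $f_j$ is nowhere dense in $H\times\mathbb T$. By Proposition 5, each of its torsion points satisfies one of finitely many nontrivial equations

$$\chi(s)\,w_j^{\,q}=1,$$

where $\chi$ is a character and $q\in\mathbb Z$. After splitting and discarding, we may assume the following:

- $B$ is nonempty, connected and open in $H$;
- every $f_j$ is continuous on $B$;
- each equation holds everywhere or nowhere on the corresponding graph.

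An equation with $q=0$ cannot hold on an open set, so it holds nowhere. If no equation for $j$ holds, then $f_j(z)$ is not a root of unity for any torsion point $z\in B$, and we delete $j$ from $J$. For each remaining $j$, choose one equation that holds.

The solutions of the chosen equations in $H\times\mathbb T^J$ form a finite disjoint union of torsion cosets. This union is a finite covering space of $H$, since all exponents $q$ are nonzero. The map $z\mapsto(z,(f_j(z))_{j\in J})$ is a continuous section over the connected open set $B$. Its image is therefore a nonempty open subset $V$ of one of these cosets. Write that coset as $\xi K$, with $\xi$ a torsion point and $K\cong\mathbb T^n$ a subgroup.

*Step 3: taking $N$-th powers.* Let

$$W=\{(z,w): z=(1,\dots,1),\ w_j\ne1\text{ for all }j\in J\}.$$

Condition (2) says that $v^N\in W$ for some $v\in V$. For all $N$ above a computable bound, $V$ contains a closed cube of side $2\pi/N$ in the angular coordinates of $\xi K$. Then $\{v^N:v\in V\}=\xi^NK$. So (2) says that $\xi^NK$ meets $W$, which depends only on $N$ modulo the order of $\xi$. $\Box$

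Let $d$ be even. A scheme is *$d$-coarse* if each of its interval conditions compares $di$ with a number $2km$, where $k$ is an integer constant. For $m\in d\mathbb N_+$, such a scheme uses only the sectors of $\mathcal{OPRA}_d$ and the distinction between linear and planar sectors of $\mathcal{OPRA}_m$.

**Theorem 7.** *Let $d$ be even. For every $d$-coarse scheme $\Theta$, the set $\operatorname{Spec}(\Theta)\cap d\mathbb N_+$ is effectively eventually periodic. The sets that arise are exactly those obtained by removing finitely many elements from a set*

$$\{m\in d\mathbb N_+:\gcd(m,\Delta)\in G\},$$

*where $\Delta\ge1$ and $G$ is a set of divisors of $\Delta$.*

*Proof.* Put $\Sigma=\operatorname{Spec}(\Theta)\cap d\mathbb N_+$. For each constraint, choose an $\mathcal{OPRA}_d$ base relation and parities of the $\mathcal{OPRA}_m$ indices that together satisfy its label. There are finitely many choices, independent of $m$.

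Fix a choice. Let $z$ list the relative directions declared even, and $w$ those declared odd. Their values in the configurations satisfying the chosen $\mathcal{OPRA}_d$ relations form a semialgebraic set $S$. The choice is realizable exactly when (1) holds with $N=2m$. Proposition 6 gives the first assertion.

If $m\in\Sigma$, then $mp\in\Sigma$ for every sufficiently large prime $p$, with the same witness. Indeed, an element of $\mu_{2mp}\setminus\mu_{2m}$ has order divisible by $p$, so the finitely many $w_j$ remain planar.

Let $\Delta$ be an eventual period of $\Sigma$ that is divisible by $d$. By Dirichlet's theorem on primes in progressions, $\Sigma$ eventually contains the residue class $mu$ for every $m\in\Sigma$ and every unit $u$ modulo $\Delta$. For given $m$, these are exactly the classes whose greatest common divisor with $\Delta$ is $\gcd(m,\Delta)$. Thus $\Sigma$ has the stated form, with $G=\{\gcd(m,\Delta):m\in\Sigma\}$.

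Conversely, every condition (1) with $N=2m$ is expressed by a $d$-coarse scheme. Apply Proposition 3, with ${}_m\angle m$ for $\mathit{perp}$, and add parity labels between $O$ and the $Z_r$.

Conditions of this form are closed under conjunction and disjunction. We use separate coordinates for the two conditions. In a disjunction the unused coordinates can be filled in, since linear and planar directions always exist. Moreover,

$$q\mid m\iff e(\pi/q)\in\mu_{2m},\qquad m\nmid q\iff\exists z\in\mu_{2m}:z^{2q}\ne1 .$$

So we can express $q\mid m$, $q\nmid m$ and $m\nmid q$, and hence also $m\ne q$. These generate all the stated sets. $\Box$

### 2.5 Diophantine sets as spectra

We now use parity together with sector $2$. For every semialgebraic $S\subseteq\mathbb T\times\mathbb T^k$, we can compute a scheme with spectrum

$$\{m\ge3:\ \exists z\in\mu_{2m}^k\ \ (\zeta_m,z)\in S\}. \tag{3}$$

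To do so, apply Proposition 3 with distinguished variables $O,Z_0,\dots,Z_k$, using the rhombus for $\mathit{perp}$. Then add the condition $m\ge3$ and the constraint $O\;{}_m\angle2\;Z_0$, and require an even index between $O$ and each other $Z_r$. The labels of all these schemes come from one finite list.

A set $\mathcal A\subseteq\mathbb N$ is *bounded Diophantine* if there are an integer polynomial $F$ and an integer $g\ge1$ such that

$$x_0\in\mathcal A\iff\exists x_1,\dots,x_r\in\{0,\dots,(x_0+2)^g\}:\ F(x_0,\dots,x_r)=0 .$$

The squares and the composite numbers are examples.

We will read an integer $n$ off the linear direction $e(n\theta)$, as the ratio of two small angles. The geometry provides tangents rather than angles, so this ratio is only approximately available. In the same way it provides $1/\theta=m/\pi$. To round the latter correctly, we use Mahler's theorem [15]: $|\pi-p/q|>q^{-42}$ for all integers $p,q\ge2$.

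**Theorem 8.** *From a definition of a bounded Diophantine set $\mathcal A$ one can compute a scheme $\Theta$ with*

$$\operatorname{Spec}(\Theta)=\{m\ge3:\lfloor m/\pi\rfloor\in\mathcal A\}.$$

*Proof.* We construct a suitable $S$ for (3). An integer $L\ge1$ will be fixed below. All implied constants and all thresholds for "large $m$" are computable from $F$, $g$ and $L$.

*Reading small integers.* Put $t=\tan\theta$, which is a semialgebraic function of $\zeta_m$. Call $e(\alpha)$ *small* if $0\le\alpha<\pi/2$ and $\tan^2\alpha\le t$. A small linear direction has $\alpha=n\theta$ for an integer $0\le n<m$. Conversely, for large $m$, every integer $0\le n\le m^{1/3}$ gives a small direction.

Let

$$a_L(x)=\sum_{j<L}\frac{(-1)^jx^{2j+1}}{2j+1}.$$

For $0\le x\le1$ we have $|a_L(x)-\arctan x|\le x^{2L+1}$. Hence $a_L(t)=\theta+O(m^{-2L-1})$, and $a_L(\tan\alpha)=\alpha+O(m^{-L-1/2})$ for small directions. It follows that, uniformly over the small linear directions,

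$$\tilde n:=\frac{a_L(\tan n\theta)}{a_L(t)}=n+O(m^{1-L}),\qquad \rho:=\frac1{a_L(t)}=\frac m\pi+O(m^{1-L}). \tag{4}$$

Both $\tilde n$ and $\rho$ are semialgebraic functions of the directions involved.

*Forming large integers.* Use small linear directions for a base $b$ and for digits $n_{s,j}$, where $0\le s\le r$ and $0\le j<4g$. Put

$$x_s=\sum_jn_{s,j}b^j,\qquad \tilde x_s=\sum_j\tilde n_{s,j}\tilde b^{\,j}.$$

The $x_s$ are natural numbers. For large $m$, every tuple with entries at most $(m+2)^g$ occurs, because $b=\lfloor m^{1/3}\rfloor$ satisfies $b^{4g}>(m+2)^g$.

*The test.* Let $S$ require that these directions are small and that

$$|F(\tilde x_0,\dots,\tilde x_r)|<\tfrac12,\qquad \tilde x_s-(\tilde x_0+2)^g<\tfrac12\quad(1\le s\le r),\qquad \tilde x_0<\rho<\tilde x_0+1. \tag{5}$$

The expressions $F(x_0,\dots,x_r)$, $x_s-(x_0+2)^g$ and $x_0$ are integer polynomials in the base and the digits. Let $h\ge1$ bound their degrees. This number does not depend on $L$.

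The base and the digits are less than $m$. By (4), replacing them by their approximations changes each expression by $O(m^{h-L})$. Choose $L=h+43$. Then all errors, including that of $\rho$, are $O(m^{-43})$.

For large $m$, the integer $q$ nearest to $m/\pi$ satisfies $2\le q\le m$. Mahler's theorem gives

$$\Big|\frac m\pi-q\Big|=\frac q\pi\Big|\frac mq-\pi\Big|>\frac{m^{-41}}\pi .$$

So there is a computable $m_0$ such that, for $m\ge m_0$, the inequalities (5) are equivalent to

$$F(x_0,\dots,x_r)=0,\qquad x_s\le(x_0+2)^g\quad(1\le s\le r),\qquad x_0=\lfloor m/\pi\rfloor .$$

Thus (3) is correct for $m\ge m_0$.

For each $3\le m<m_0$, decide whether $\lfloor m/\pi\rfloor\in\mathcal A$. Replace the fibre of $S$ over the algebraic point $\zeta_m$ by $\mathbb T^k$ or by $\emptyset$ accordingly. The resulting set is still semialgebraic. $\Box$

For instance, one fixed scheme is consistent exactly when $\lfloor m/\pi\rfloor$ is composite.

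## 3 Applications to the choice of granularity

A designer may want to know whether a description is consistent at some granularity, at every granularity, or at least at all fine ones. In the settings of Proposition 1 and Theorems 4 and 7, effective periodicity decides these questions. In general, each is as hard as its quantifiers allow.

**Theorem 9.**

1. *Whether a scheme has a nonempty spectrum is $\Sigma^0_1$-complete. In particular, no computable function of the scheme bounds the least element of a nonempty spectrum.*
2. *Nonemptiness is undecidable already for a family of schemes that have the same variables and differ in a single label.*
3. *Whether a spectrum contains all $m\ge3$ is $\Pi^0_1$-complete. Whether it contains all sufficiently large $m$ is $\Sigma^0_2$-complete.*
4. *There is a fixed scheme $\Theta$ for which "$m\in\operatorname{Spec}(\Theta)$" is NP-hard, with $m$ in binary as the only input.*

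*Proof.* The upper bounds hold because membership in a spectrum is decidable. For the lower bounds we use the Davis–Putnam–Robinson–Matiyasevich theorem [16]. From an index of a recursively enumerable set $\mathcal W$ one can compute an integer polynomial $F$ such that

$$a\in\mathcal W\iff\exists x\in\mathbb N^r:F(a,x)=0 .$$

(1) Let $\mathcal W$ be the halting set and fix $a$. The set

$$\{M:\exists x\in\{0,\dots,M+2\}^r\ \ F(a,x)=0\}$$

is bounded Diophantine. It is cofinite if $a\in\mathcal W$ and empty otherwise. The same holds for the spectrum given by Theorem 8. A computable bound on the least element would decide emptiness.

(2) Keep this $F$. In (3), require small directions $z_1,\dots,z_{r+1}$ with $|F(\tilde n_1,\dots,\tilde n_{r+1})|<\frac12$, where $L=\deg F+1$. By (4), for $m$ above a constant $m_0$ this inequality is equivalent to $F(n_1,\dots,n_{r+1})=0$.

Add the condition $m>m_0$ and the constraint $O\;{}_m\angle2a\;Z_1$, which says $n_1=a$. Any given solution of $F(a,x)=0$ is represented by small directions once $m$ is large. So the scheme is consistent at some granularity exactly when $a\in\mathcal W$, and only one label depends on $a$.

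(3) Let $\mathcal W$ be arbitrary. Let $\langle\cdots\rangle$ be iterated Cantor pairing, a polynomial bijection onto $\mathbb N$ whose value bounds its arguments. Define

$$\mathcal A=\big\{\langle a,x\rangle:\ F(a,x)\ne0\ \text{ or }\ \exists x'\,\big(\langle a,x'\rangle<\langle a,x\rangle\wedge F(a,x')=0\big)\big\}.$$

This set is bounded Diophantine: inequalities need only polynomially bounded slack variables, and conjunctions and disjunctions are expressed by sums of squares and products.

The complement of $\mathcal A$ has exactly one element for each $a\in\mathcal W$, namely the least code of a solution. The map $m\mapsto\lfloor m/\pi\rfloor$ takes $\{m\ge3\}$ onto $\mathbb N$ with finite fibres. Hence the spectrum from Theorem 8 contains all $m\ge3$ if and only if $\mathcal W$ is empty, and it is cofinite if and only if $\mathcal W$ is finite. These properties of $\mathcal W$ are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively [17].

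(4) Manders and Adleman [18] proved that solvability of $ax^2+by=c$ in natural numbers is NP-complete, for natural $a,b,c$ in binary. The codes $\langle a,b,c\rangle$ of solvable instances form a bounded Diophantine set. Apply Theorem 8 to it.

Given a code $M$, we can compute in polynomial time an integer $m\ge3$ within distance $3/2$ of $\pi(M+\frac12)$. Since $3/2<\pi/2$, we have $\lfloor m/\pi\rfloor=M$. $\Box$

An application usually has a fixed vocabulary of directions, such as "front", "slightly left" or "in a linear sector". We can determine which vocabularies keep the choice of granularity decidable.

A *term* $X$ is a Boolean combination of interval and parity conditions on one index. It denotes a set of directions $X_m\subseteq\mathbb T$. For a finite set $\Gamma$ of terms, a *$\Gamma$-scheme* has labels that are Boolean combinations of terms from $\Gamma$ and of the eight sectors of $\mathcal{OPRA}_2$, applied to the indices.

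Choose an even $d$ divisible by $2a$ for every nonzero coefficient $a$ of an index in $\Gamma$. The linear sectors of $\mathcal{OPRA}_d$ are $2d$ *rays*, which divide the circle into open *arcs*. For $m\in d\mathbb N_+$, each interval condition in $\Gamma$ changes its truth value only within bounded distance of an index $2km/d$, and these indices are even.

Consequently, each $X\in\Gamma$ has a $d$-coarse companion term $Y$ with the following properties for all large $m\in d\mathbb N_+$:

- $X_m$ and $Y_m$ agree on the rays.
- On each arc, $Y_m$ contains all directions, none, the linear ones, or the planar ones.
- $X_m$ and $Y_m$ differ exactly in the sectors $2km/d+c$, where $(k,c)$ ranges over a finite set independent of $m$, and $c\neq0$.

We say that $X$ has a *comb* if $Y$ selects the linear or the planar directions on some arc. It has an *offset* if the finite set in the last item is nonempty.

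Fix a multiple $d'\ge2d$ of $d$ so large that, for all $m\in d'\mathbb N_+$, this description is valid and each exceptional sector lies in the open half-arc next to its ray.

**Theorem 10.** *Fix a finite set $\Gamma$ of terms, and $d'$ as above. If no term has a comb, or if no term has an offset, then $\operatorname{Spec}(\Theta)\cap d'\mathbb N_+$ is effectively eventually periodic for all $\Gamma$-schemes $\Theta$. Otherwise it is undecidable whether this set is empty.*

*Proof.* Without combs, every term is equivalent on $d'\mathbb N_+$ to a term without parity, and Theorem 4 applies. Without offsets, every term is equivalent there to a $d$-coarse one, and Theorem 7 applies.

Suppose that both occur, and let $m\in d'\mathbb N_+$. Call a relation on directions *available* if it is defined, uniformly in $m$, by conjunction and existential quantification from semialgebraic relations, the sets $X_m$ with $X\in\Gamma$, and their complements. By Proposition 3, a $\Gamma$-scheme can express that an available relation is nonempty. We show that $\mu_{2m}$ and $\{\zeta_m\}$ are available.

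Take an arc $I$ with a comb. The linear directions in $I$ and the planar directions in $I$ are both available and nonempty. Since $\mu_{2d}\subseteq\mu_{2m}$, we have:

- $z$ is planar if and only if $z^{2d}=w^{2d}$ for some planar $w\in I$;
- $z$ is linear if and only if $z^{2d}\in\{1,w^{2d}\}$ for some linear $w\in I$.

So $\mu_{2m}$ and its complement are available.

Now let $X$ have an offset, with companion $Y$. On each arc, $Y_m$ and its complement are available. One of $X_m\setminus Y_m$ and $Y_m\setminus X_m$ meets some half-arc next to a ray. The angular distances from that ray to the elements of this intersection form an available set of angles $\theta E$. Here $E\subset(0,\infty)$ is bounded and independent of $m$, and $\sup E\ge1$.

Let $c\ge1$ be the number of positive integers below $2\sup E$. The conditions

$$0<\alpha_1<\dots<\alpha_c<2\beta,\qquad \beta\in\theta E,\qquad e(\alpha_1),\dots,e(\alpha_c)\in\mu_{2m}$$

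are satisfiable and force $\alpha_1=\theta$. Hence $\{\zeta_m\}$ is available.

Every condition (3) can therefore be expressed by a $\Gamma$-scheme on $d'\mathbb N_+$. The spectra in the proof of Theorem 9(1) have the form (3) and are empty or cofinite. So that reduction remains valid on $d'\mathbb N_+$. $\Box$

For example, $\mathcal{OPRA}_2$ can safely be extended by "slightly left", meaning sector $1$, or by "in a linear sector". With both terms, the existence of a consistent granularity in $d'\mathbb N_+$ is undecidable.

## 4 Summary and Conclusion

We asked for which granularities a description of relative directions is consistent. The uniform composition rules of Mossakowski and Moratz make the answer eventually periodic for three o-points, and this fails for four. For arbitrarily many o-points, we determined the spectra of schemes without parity, and those of $d$-coarse schemes on the multiples of $d$. Once parity and an offset are both present, spectra encode bounded Diophantine sets, and the existence of a consistent granularity becomes undecidable.

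The hard schemes rely on exact linear sectors, so our results leave open what happens for descriptions that tolerate measurement error. We also do not know the least number of variables for which emptiness of the spectrum is undecidable, or whether $\lfloor m/\pi\rfloor$ can be replaced by $m$ in Theorem 8.

## References

[1] R. Moratz. Representing relative direction as a binary relation of oriented points. *Proc. ECAI*, 2006.

[2] T. Mossakowski and R. Moratz. Qualitative reasoning about relative direction on adjustable levels of granularity. arXiv:1011.0098, 2010.

[3] L. Frommberger, J. H. Lee, J. O. Wallgrün and F. Dylla. Composition in $\mathcal{OPRA}_m$. Technical report, SFB/TR 8 Spatial Cognition, 2007.

[4] D. Wolter and J. H. Lee. Qualitative reasoning with directional relations. *Artificial Intelligence* 174, 2010.

[5] J. H. Lee. The complexity of reasoning with relative directions. *Proc. ECAI*, 2014.

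[6] F. Dylla, T. Mossakowski, T. Schneider and D. Wolter. Algebraic properties of qualitative spatio-temporal calculi. arXiv:1305.7345, 2013.

[7] T. Mossakowski and R. Moratz. Relations between spatial calculi about directions and orientations. *Journal of Artificial Intelligence Research* 54, 2015.

[8] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 1988.

[9] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic* 33, 1968.

[10] H. B. Mann. On linear relations between roots of unity. *Mathematika* 12, 1965.

[11] M. Laurent. Équations diophantiennes exponentielles. *Inventiones Mathematicae* 78, 1984.

[12] B. Zilber. Complex roots of unity on the real plane. Preprint, 2003.

[13] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

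[14] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.

[15] K. Mahler. On the approximation of $\pi$. *Indagationes Mathematicae* 15, 1953.

[16] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[18] K. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences* 16, 1978.
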